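\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\Itp}{\mathit{Itp}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\imp}{\Rightarrow}

\begin{document}
\title{Interpolation Properties and Exact Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Model checkers need the Craig interpolants for different cuts of one inconsistent formula to fit together. Gurfinkel, Rollini and Sharygina called such requirements \emph{collectives}. They proved that four of them, including tree interpolation, are equivalent for a single interpolation system, and conjectured that simultaneous abstraction is strictly weaker. We replace their list by all Boolean combinations of the parts of a formula and the interpolants of its cuts. Our setting is any Boolean-closed language with propositional variables and Craig interpolation. We prove that some system has a given collective if and only if each clause of the collective contains an exact cover. Any system with tree interpolation yields one system with all these collectives, at the cost of at most one negation per interpolant. Implication between collectives of a single system is decidable, and the hierarchy below tree interpolation is infinite. The conjecture holds even when path interpolation is assumed as well. Finally, for propositional Labeled Interpolation Systems, we give necessary and sufficient labeling constraints for every collective.
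\end{abstract}

\section{Introduction}

Many verification algorithms obtain their abstractions from Craig interpolants~\cite{McM03,JM05,Rum26}. An interpolant $\Itp(A\mid B)$ of an inconsistent pair is a consequence of $A$ that contradicts $B$ and uses only the symbols the two share.

An algorithm usually cuts the same formula $\phi_1\wedge\dots\wedge\phi_n$ in several ways and relies on a relation among the results. Write $I_S$ for the interpolant of the parts indexed by $S$ against the remaining parts. \emph{Path interpolation} (PI) asks for $I_1\wedge\phi_2\imp I_{12}$. \emph{Simultaneous abstraction} (SA) asks that $I_1\wedge\dots\wedge I_n$ be inconsistent. \emph{Binary generalized simultaneous abstraction} (BGSA) asks for $I_1\wedge I_2\imp I_{12}$.

Gurfinkel, Rollini and Sharygina~\cite{GRS} named such relations \emph{collectives} and proved two central results about them. For a single system treated as a black box, BGSA is equivalent to its $n$-ary form (GSA), to tree interpolation (TI) and to state-transition interpolation (STI) \cite[Theorem~1]{GRS}. For the Labeled Interpolation Systems (LISs) of~\cite{DKPW}, these collectives are characterized by constraints on the labels \cite[Theorems~9, 10 and~12]{GRS}. Both results concern a fixed list of collectives. We extend both to every Boolean combination of the $\phi_i$ and the $I_S$, so that cuts may overlap and conclusions may be disjunctions. The black-box results hold in any Boolean-closed language with propositional variables and Craig interpolation.

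\emph{Contribution 1:} We determine which collectives can be achieved at all (Theorem~\ref{thm:main}). The criterion is the existence of exact covers, and every symmetric system with BGSA has all the achievable collectives. Such a system can be obtained from any system with BGSA. If inputs are restricted to conjunctions of linear real inequalities, the criterion becomes the existence of fractional exact covers (Theorem~\ref{thm:lra}).

It was conjectured in \cite[\S3]{GRS} that, for a single system, SA is strictly weaker than BGSA. The two were shown there to coincide for symmetric systems and for single LISs, and the general case was left open.

\emph{Contribution 2:} We reduce implication between collectives of a single system to a finite test (Theorem~\ref{thm:imp}). We then find all implications among PI, BGSA, the levels of SA and their duals (Theorem~\ref{thm:hier}). In particular, the conjecture is true: even SA and PI together do not imply BGSA. The disjunction of two LISs run on the same refutation is a concrete witness (Theorem~\ref{thm:or}).

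A tool builder also needs to know whether a particular family of labelings supports a given collective.

\emph{Contribution 3:} For propositional LISs we answer this for every collective, with labels allowed to vary between occurrences of a variable (Theorem~\ref{thm:lis}). Each clause must contain an exact cover whose members satisfy one pairwise constraint.

\paragraph{Related Work.}
The closest work is~\cite{GRS}, together with its predecessor~\cite{RSS} and Rollini's thesis~\cite{Rol}. Theorem~11 of~\cite{GRS} shows that a family with PI and a second family with SA need not combine into a family with STI. It does not separate the properties for one system. The sufficiency half of our Theorem~\ref{thm:lis} follows the inductive approach of \cite{RSS,GRS}. The main new point there is the converse for arbitrary collectives.

Later work established or refuted tree interpolation for specific SMT procedures~\cite{CH,ABHFS}. Another line of work presents extended forms of interpolation as recursion-free Horn clauses~\cite{GPR,RHK}. It asks whether a given Horn problem has a solution, whereas we ask which laws, Horn or not, a system can obey on all inputs. Our Lemma~\ref{lem:exist} adapts the familiar method of solving such problems by repeated binary interpolation. See~\cite{Rum26} for a recent survey. We know of no earlier classification of arbitrary collectives and no earlier solution of the conjecture.

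\section{Interpolation Systems}
\label{sec:def}

We fix a language of sentences over a consistent background theory, and write $\mL_\phi$ for the set of uninterpreted symbols of $\phi$. We assume that the language is closed under the classical Boolean connectives and contains infinitely many propositional variables. We also assume that every inconsistent pair $A,B$ has an \emph{interpolant} $I$ in the language:
\[
A\imp I,\qquad I\wedge B\imp\bot,\qquad \mL_I\subseteq\mL_A\cap\mL_B .
\]
Examples are propositional logic, first-order logic, and quantifier-free linear real arithmetic with Boolean variables. When only propositional variables matter, we fix a model of the theory and speak of assignments.

\paragraph{Interpolation System.}
An \emph{instance} $\Phi$ is a finite inconsistent set of \emph{assertions}. An assertion is a named formula, so two copies of one formula are different assertions. Sets are read as conjunctions. An \emph{interpolation system} $\Itp$ returns an interpolant $\Itp(A\mid B)$ for every instance $\Phi$ and every cut $\Phi=A\uplus B$. Necessarily $\Itp(\emptyset\mid\Phi)\equiv\top$ and $\Itp(\Phi\mid\emptyset)\equiv\bot$. The system is \emph{symmetric} if $\Itp(A\mid B)\equiv\neg\Itp(B\mid A)$ for all cuts. A \emph{family} is an indexed collection $\{\Itp_t\}$ of systems.

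\paragraph{Collectives.}
Let $[n]=\{1,\dots,n\}$ and $S^c=[n]\setminus S$. An \emph{$n$-split} of an instance is a decomposition $\Phi=\phi_1\uplus\dots\uplus\phi_n$ into possibly empty \emph{parts}. For $S\subseteq[n]$ put
\[
\phi_S=\bigcup_{i\in S}\phi_i,\qquad I_{S,t}=\Itp_t(\phi_S\mid\phi_{S^c}).
\]
An $n$-ary \emph{collective} is a propositional formula over the atoms $\phi_i$ and $I_{S,t}$. A family \emph{has} the collective if the formula is valid for every $n$-split of every instance. A system has it if the family made of copies of that system does. A collective is \emph{realizable} if some family has it. When there is only one index $t$, we omit it and speak of a \emph{single-system} collective. We use the following ones, where $p\ge2$:
\[
\begin{array}{lll}
\text{PI} & I_1\wedge\phi_2\imp I_{12} & (n=3),\\
\text{BGSA} & I_1\wedge I_2\imp I_{12} & (n=3),\\
p\text{-SA} & I_1\wedge\dots\wedge I_p\imp\bot & (n=p),\\
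p\text{-SA}^+\quad & I_1\wedge\dots\wedge I_p\wedge\phi_{p+1}\imp\bot\qquad & (n=p+1).
\end{array}
\]
SA means $p$-SA for all $p$. Since parts can be merged, PI as stated gives path interpolation for all lengths. Likewise, BGSA gives $I_S\wedge I_T\imp I_{S\cup T}$ for all disjoint $S,T$ in any split.

The \emph{dual} $\mC^*$ of a collective $\mC$ replaces each $I_S$ by $\neg I_{S^c}$. PI is its own dual, up to renumbering the parts. Symmetry is the conjunction of 2-SA and 2-SA$^*$.

\paragraph{Patterns and Exact Covers.}
By passing to conjunctive normal form, we write a collective as a conjunction of statements $\bigwedge K\imp\bot$, where $K$ is a set of literals with no complementary pair. We call these sets $K$ its \emph{patterns}. Any such representation may be used below. Literals have \emph{blocks}:
\[
B(\phi_i)=\{i\},\qquad B(I_{S,t})=S,\qquad B(\neg I_{S,t})=S^c .
\]
The literal $\neg\phi_i$ has no block. By the definition of an interpolant, every literal $\ell$ with a block satisfies
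\begin{equation}\label{eq:block}
\phi_{B(\ell)}\imp\ell .
\end{equation}
An \emph{exact cover} of $K$ is a set of literals of $K$ whose blocks are nonempty, pairwise disjoint and have union $[n]$.

\section{Collectives of Interpolation Systems}
\label{sec:black}

In this section systems are black boxes. We first find the realizable collectives and then compare them.

\paragraph{Realizable Collectives.}
For a symmetric system and a 3-split we have $\neg I_3\equiv I_{12}$, so 3-SA and BGSA are equivalent (cf.\ \cite[Proposition~1]{GRS}). Systems of this kind are always available.\footnote{Proofs not given in the main text are in the appendix.}

\begin{lemma}\label{lem:exist}
There is a symmetric interpolation system with BGSA.
\end{lemma}

\begin{theorem}\label{thm:main}
For every collective $\mC$ the following are equivalent:
\begin{enumerate}
\item $\mC$ is realizable;
\item every pattern of $\mC$ has an exact cover;
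\item every symmetric system with BGSA has $\mC$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1\to2)$ Let $K$ be a pattern with no exact cover. We build one instance on which every family fails. Take a propositional variable $x_\ell$ for each $\ell\in K$ with a nonempty block, and let
\[
\phi_i\ =\ \text{``exactly one of the $x_\ell$ with $i\in B(\ell)$ is true''},
\]
written over these variables only. It is $\bot$ if there are none. A model of all the $\phi_i$ would be an exact cover, so they form an instance.

Let $\sigma$ make $x_\ell$ true exactly when $\ell$ is a literal of the form $\phi_i$. Then $\sigma$ satisfies the part $\phi_i$ iff the literal $\phi_i$ is in $K$. Hence all literals $\phi_i$ and $\neg\phi_i$ of $K$ are true under $\sigma$.

Now let $\ell\in K$ be an interpolant or a negated interpolant. If its block is empty, $\ell$ is valid by~\eqref{eq:block}. Otherwise obtain $\sigma'$ from $\sigma$ by making $x_\ell$ true and making $x_{\phi_i}$ false for every literal $\phi_i\in K$ with $i\in B(\ell)$. Then $\sigma'$ satisfies $\phi_{B(\ell)}$, and so it satisfies $\ell$ by~\eqref{eq:block}. The changed variables occur in no part outside $B(\ell)$, so they do not occur in the interpolant. Therefore $\sigma$ satisfies $\ell$ too. Thus $\sigma$ satisfies all of $K$, whichever interpolants the family returns.

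$(2\to3)$ In a symmetric system every literal $\ell$ with a block implies $I_{B(\ell)}$. By repeated use of BGSA, the literals of an exact cover together imply $I_{[n]}\equiv\bot$.

$(3\to1)$ This follows from Lemma~\ref{lem:exist}. \qed
\end{proof}

For example, let $n=4$. The collective $I_1\wedge I_2\imp I_{123}\vee I_{124}$ is realizable, since its blocks are the four singletons. The collective $I_{12}\wedge I_{23}\imp I_{123}$ has blocks $\{1,2\},\{2,3\},\{4\}$, so no family has it.

The construction for Lemma~\ref{lem:exist} makes exponentially many interpolation calls. This cost disappears if we already have a system with BGSA, or equivalently with TI. The device is the usual one of re-rooting a tree interpolant by negation.

\begin{corollary}\label{cor:root}
Let $\Itp$ have BGSA. Choose one assertion $o$ in each instance, and put
\[
\Itp^\circ(A\mid B)=
\begin{cases}
\Itp(A\mid B) & \text{if } o\in B,\\
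\neg\Itp(B\mid A) & \text{if } o\in A.
\end{cases}
\]
Then $\Itp^\circ$ has every realizable collective.
\end{corollary}

\begin{proof}
$\Itp^\circ$ is a symmetric interpolation system. Number the parts of a 3-split so that $o\in\phi_3$. Then 3-SA for $\Itp^\circ$ says that $I_1\wedge I_2\wedge\neg I_{12}$ is inconsistent for $\Itp$, which holds by BGSA. So $\Itp^\circ$ has BGSA, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\paragraph{Relationships Among Collectives.}
From here through Corollary~\ref{cor:conj}, all collectives are single-system. A set $\mH$ of collectives \emph{implies} $\mC$ if every system that has all of $\mH$ has $\mC$.

A \emph{valuation} of size $n$ is a pair $(P,F)$ with $P\subseteq[n]$ and $F\subseteq2^{[n]}$, such that $F$ contains every subset of $P$ and no superset of $P^c$. In particular $P\ne[n]$. The valuation \emph{obeys} an $m$-ary collective if, for every map $h\colon[n]\to[m]$, the collective is true when
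\[
\phi_i\text{ is read as }h^{-1}(i)\subseteq P,\qquad I_S\text{ is read as }h^{-1}(S)\in F .
\]
A system, an $n$-split and a model \emph{induce} a valuation: $P$ lists the true parts, and $F$ lists the sets $S$ with $I_S$ true. An induced valuation obeys every collective of the system, because parts can be merged along $h$. Conversely, valuations can be prescribed freely.

\begin{lemma}\label{lem:real}
For every finite set $V$ of valuations there is a system whose collectives are exactly the realizable ones obeyed by all members of $V$.
\end{lemma}

\begin{theorem}\label{thm:imp}
A set $\mH$ of realizable collectives implies an $n$-ary collective $\mC$ if and only if every valuation of size $n$ that obeys $\mH$ obeys $\mC$. Consequently, it is decidable whether a finite set of collectives implies a collective.
\end{theorem}

\begin{proof}
Suppose the condition holds and a system has $\mH$. Every valuation of size $n$ that it induces obeys $\mH$, and hence $\mC$. Taking $h$ to be the identity shows that the system has $\mC$. Conversely, if a valuation obeys $\mH$ but not $\mC$, Lemma~\ref{lem:real} gives a system with $\mH$ and without $\mC$.

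There are finitely many valuations of size $n$ and finitely many maps to check. Realizability is decidable by Theorem~\ref{thm:main}, and a set with an unrealizable member implies everything. \qed
\end{proof}

We can now say exactly how far BGSA reaches without symmetry.

\begin{corollary}\label{cor:bgsa}
BGSA implies $\mC$ if and only if every pattern of $\mC$ has an exact cover with at most one negated interpolant.
\end{corollary}

\begin{proof}
Take such a cover. By $\phi_i\imp I_i$ and BGSA, its non-negated literals imply $I_S$, where $S$ is the union of their blocks. Either $S=[n]$ or the remaining literal is $\neg I_S$. In both cases the pattern is inconsistent.

Now let $K$ have no such cover. Put $P=\{i:\phi_i\in K\}$. Let $F$ consist of all unions of pairwise disjoint blocks of non-negated literals of $K$, including the empty union. Then $F$ contains the subsets of $P$. It contains no superset of $P^c$, since literals $\phi_i$ would complete such a union to an exact cover without negations. So $(P,F)$ is a valuation. It obeys BGSA because $F$ is closed under disjoint unions. If $\neg I_S\in K$, then $S\notin F$ by the assumption on $K$. Hence the valuation makes all of $K$ true, and Theorem~\ref{thm:imp} applies. \qed
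\end{proof}

In particular, BGSA implies every realizable collective whose patterns each contain at most one negated interpolant. GSA, TI and STI are three such collectives, which recovers the implications from BGSA in \cite[Theorem~1]{GRS}.

\paragraph{The Hierarchy.}
Call PI, BGSA, $p$-SA, $p$-SA$^+$ and their duals \emph{basic}. The next theorem lists all implications among them, including those with several premises.

\begin{theorem}\label{thm:hier}
A set of basic collectives is exactly the set of basic collectives of some system if and only if it is closed under the following rules and their duals, for all $p\ge2$.
\begin{description}
\item[(R1)] $(p+1)$-SA gives $p$-SA$^+$, and $p$-SA$^+$ gives $p$-SA.
\item[(R2)] $p$-SA and PI together give $p$-SA$^+$.
\item[(R3)] BGSA gives PI and $p$-SA.
\item[(R4)] If both 2-SA and 2-SA$^*$ are present, then each basic collective gives its dual, 2-SA$^+$ gives PI, and 3-SA gives BGSA.
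\end{description}
\end{theorem}

\begin{corollary}\label{cor:conj}
SA does not imply PI. SA and PI together do not imply BGSA. For each $p\ge2$, $p$-SA and PI together do not imply $(p+1)$-SA.
\end{corollary}

\begin{proof}
The set of all $k$-SA and $k$-SA$^+$ is closed, with or without PI. So is the set consisting of PI and of all $k$-SA and $k$-SA$^+$ with $k\le p$. \qed
\end{proof}

This proves the conjecture of~\cite{GRS}. It also shows that SA, unlike GSA, is not determined by any one arity.

\paragraph{Conjunctions of Linear Inequalities.}
The instance in the proof of Theorem~\ref{thm:main} uses disjunction. For restricted inputs, more collectives may be achievable. A \emph{fractional exact cover} of $K$ assigns reals $x_\ell\ge0$ to the literals with nonempty blocks so that $\sum_{\ell:\,i\in B(\ell)}x_\ell=1$ for every $i$. These are the balancing weights of cooperative game theory~\cite{Sha}.

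\begin{theorem}\label{thm:lra}
Restrict instances to sets of strict or non-strict linear inequalities over the reals. Then some family has a collective $\mC$ if and only if every pattern of $\mC$ has a fractional exact cover. One system, whose interpolants are single inequalities, has all these collectives.
\end{theorem}

For $n=3$, the collective $I_{12}\wedge I_{13}\wedge I_{23}\imp\bot$ has a fractional exact cover with weights $1/2$, but no exact cover. It is therefore achievable on conjunctions of inequalities and not on general inputs.

\section{Collectives of Labeled Interpolation Systems}
\label{sec:lis}

We now turn to propositional instances whose assertions are clauses. All interpolants for an instance are computed from one resolution refutation. As usual, no clause contains both a variable and its negation.

\paragraph{Labelings.}
We recall the definition from~\cite{DKPW}. For a cut $A\mid B$, each literal occurrence in an input clause gets a label in $\{a,b,ab\}$. The label must be $a$ if the variable occurs only in $A$, and $b$ if it occurs only in $B$. A literal of a resolvent inherits its label. If it occurs in both antecedents, it gets the \emph{join} of its two labels, which is their common value if they agree and $ab$ otherwise. The label of a pivot is the join of the labels of its two occurrences.

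Let $C|_\alpha$ be the subclause of $C$ with label $\alpha$. The \emph{partial interpolant} of a leaf $C$ is $C|_b$ if $C\in A$, and $\neg(C|_a)$ if $C\in B$. Suppose $C^+\vee p$ and $C^-\vee\neg p$ have partial interpolants $I^+$ and $I^-$. Their resolvent then gets
\begin{equation}\label{eq:rules}
I^+\vee I^-,\qquad I^+\wedge I^-,\qquad\text{or}\qquad (I^+\vee p)\wedge(I^-\vee\neg p),
\end{equation}
according as the pivot has label $a$, $b$ or $ab$. The partial interpolant of the empty clause is the interpolant. Labeling all shared variables $b$ gives McMillan's system, and labeling them $ab$ gives Pudl\'ak's.

\paragraph{Labeling Tables.}
Fix an $n$-ary collective $\mC$. The \emph{type} of a variable is the set $\tau\subseteq[n]$ of parts in which it occurs. A \emph{labeling vector} for $\tau$ has one label for each atom $I_{S,t}$ of $\mC$. That label must be $a$ if $\tau\subseteq S$, and $b$ if $\tau\cap S=\emptyset$. A \emph{table} specifies a nonempty set $\Lambda_\tau$ of vectors for each nonempty $\tau$.

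The table \emph{guarantees} $\mC$ if $\mC$ is valid for every split, every refutation and every labeling that gives each input occurrence of a variable of type $\tau$ a vector from $\Lambda_\tau$. This is the setting of the labeling constraints of~\cite{GRS}. A labeling is \emph{uniform} if all occurrences of each variable get the same vector.

Given a vector, the literal $I_{S,t}$ \emph{sees} the label of its atom. The literal $\neg I_{S,t}$ sees that label with $a$ and $b$ exchanged. Two distinct such literals \emph{clash} if, in some vector of the table, one sees $a$ and the other sees $a$ or $ab$. Literals $\phi_i$ clash with nothing.

\paragraph{Collectives of LIS Families.}
Absence of clashes is the only constraint needed.

\begin{lemma}\label{lem:suff}
If a pattern $K$ has a clash-free exact cover, then the table guarantees $\bigwedge K\imp\bot$.
\end{lemma}

A pattern may have many exact covers, each failing for a different reason. For the converse we must therefore combine several counterexamples into one refutation.

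\begin{lemma}\label{lem:nec}
If the table guarantees $\bigwedge K\imp\bot$, even just for uniform labelings, then $K$ has a clash-free exact cover.
\end{lemma}

Applying the two lemmas to each pattern gives the characterization.

\begin{theorem}\label{thm:lis}
A table guarantees a collective $\mC$ if and only if every pattern of $\mC$ has a clash-free exact cover.
\end{theorem}

The pattern of $n$-GSA is $\{I_{1,1},\dots,I_{n,n},\neg I_{[n],n+1}\}$, on $n+1$ parts, and it is its own only exact cover. The first $n$ literals are clash-free iff a label $a$ for one forces $b$ for the others. None of them clashes with the last literal iff their labels are at most the label of $I_{[n],n+1}$ in the order $b\preceq ab\preceq a$. These are the constraints of \cite[Theorem~10]{GRS}.

\paragraph{Collectives of Single LISs.}
Let $\emptyset\ne\Gamma\subseteq\{a,b,ab\}$. In the \emph{$\Gamma$-table}, each occurrence picks a label from $\Gamma$ and uses it in every cut in which its variable is shared.

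\begin{corollary}\label{cor:single}
The $\Gamma$-table guarantees $\mC$ if and only if every pattern of $\mC$ has an exact cover that contains at most one non-negated interpolant if $a\in\Gamma$, and at most one negated interpolant if $b\in\Gamma$.
\end{corollary}

\begin{proof}
Take two interpolant literals with disjoint nonempty blocks. If a type misses one of the blocks, that literal sees $b$, and no clash arises. A type meeting both blocks exists, and its variables are shared in both cuts. With label $\gamma\in\Gamma$, a non-negated literal then sees $\gamma$, and a negated one sees $\gamma$ with $a$ and $b$ exchanged. So two non-negated literals clash iff $a\in\Gamma$, two negated ones clash iff $b\in\Gamma$, and a mixed pair never clashes. \qed
\end{proof}

Thus Pudl\'ak's system guarantees every realizable collective. By Corollary~\ref{cor:bgsa}, the single-system collectives guaranteed by McMillan's system are exactly the consequences of BGSA.

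A single LIS cannot separate SA from BGSA \cite[Theorem~15]{GRS}, but a simple combination of two does. Number the propositional variables. Let $L_1$ label the odd shared variables $ab$ and the even ones $b$, and let $L_2$ do the opposite. Interpolants are closed under disjunction, so
\[
\Itp_\vee(A\mid B)=\Itp_{L_1}(A\mid B)\vee\Itp_{L_2}(A\mid B)
\]
is an interpolation system once a refutation is chosen for each instance.

\begin{theorem}\label{thm:or}
$\Itp_\vee$ has SA and PI for every choice of refutations. It violates BGSA on a refutation with eight input clauses.
\end{theorem}

\begin{proof}
Both LISs have PI by Corollary~\ref{cor:single}, and PI is preserved by disjunction. For $k$-SA, distribute the conjunction over the disjunctions. Each resulting term has the form $\bigwedge_{i\le k} I_{i,L_{t_i}}$. Here literal $i$ sees $a$ only on type $\{i\}$, where all the others see $b$. So each term is inconsistent by Lemma~\ref{lem:suff}.

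For BGSA, let $p,q,r$ be odd variables, let $p',q',r'$ be even ones, and take
\begin{gather*}
\phi_1=p\wedge(\neg q\vee r),\qquad \phi_2=p'\wedge(\neg q'\vee r'),\\
\phi_3=(\neg p\vee q)\wedge(\neg r\vee s)\wedge(\neg p'\vee q')\wedge(\neg r'\vee\neg s).
\end{gather*}
Derive $s$ by resolving on $p,q,r$ in this order. Derive $\neg s$ by resolving on $p',q',r'$ in this order. Then resolve on $s$. Put $Q=(p\wedge\neg q)\vee r$ and $M=p\wedge(\neg q\vee r)$, and let $Q',M'$ be their primed copies. The rules~\eqref{eq:rules} give
\[
\begin{array}{c|ccc}
 & \ I_1\ & \ I_2\ & I_{12}\\ \hline
L_1\ & Q & M' & \ Q\wedge M'\\
L_2\ & M & Q' & \ M\wedge Q'
\end{array}
\]
Make $p,p'$ false and $r,r'$ true. Then $Q,Q'$ are true and $M,M'$ are false. So for $\Itp_\vee$ both $I_1$ and $I_2$ are true, while $I_{12}$ is false. \qed
\end{proof}

\section{Conclusions}

For Boolean relations among the parts and interpolants of one instance, in the languages of \S\ref{sec:def}, exact covers determine what a system can achieve. Tree interpolation together with symmetry achieves all of it. Below tree interpolation lies an infinite hierarchy, in which SA and PI remain strictly weaker even when combined. For propositional LISs, clash-free exact covers determine what a table of labelings guarantees.

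The black-box results apply to first-order theories with interpolation, but Theorem~\ref{thm:lis} is limited to propositional resolution. We leave open its analogue for SMT refutations with theory lemmas.

\appendix

\section{Proofs for General Systems}

\paragraph{Proof of Lemma~\ref{lem:exist}.}
Fix an instance $\Phi$. Partitions in this proof have nonempty classes. We maintain a formula $J_X$ for each nonempty $X\subseteq\Phi$, subject to three invariants:
\begin{enumerate}
\item[(i)] $X\imp J_X$;
\item[(ii)] $\mL_{J_X}\subseteq\mL_X$;
\item[(iii)] $\bigwedge_{X\in\pi}J_X$ is inconsistent for every partition $\pi$ of $\Phi$.
\end{enumerate}
Initially $J_X=\bigwedge X$. We process each unordered pair $\{A,B\}$ of nonempty complementary subsets once. Let
\[
U_A=\bigvee_{\pi\text{ a partition of }A}\ \bigwedge_{X\in\pi}J_X ,
\]
and define $U_B$ in the same way. By (iii), $U_A\wedge U_B$ is inconsistent. Take an interpolant $I$ of $U_A,U_B$, and set $J_A:=I$ and $J_B:=\neg I$.

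By (ii), $\mL_I\subseteq\mL_A\cap\mL_B$, so (ii) is preserved. The old $J_A$ implies $U_A$ and hence $I$. The old $J_B$ implies $U_B$ and hence $\neg I$. So (i) is preserved.

For (iii), a partition containing neither $A$ nor $B$ is unaffected, and the partition $\{A,B\}$ gives $I\wedge\neg I$. If a partition contains $A$ but not $B$, its other classes partition $B$. Their formulae are unchanged and together imply $U_B$, which contradicts $I$. If it contains $B$ but not $A$, the other formulae imply $U_A$, which contradicts $\neg I$.

At the end, put $\Itp(A\mid B)=J_A$ when $A$ and $B$ are nonempty, and use $\top$ and $\bot$ for the two trivial cuts. This is a symmetric interpolation system. It has 3-SA by (iii), and hence BGSA. \qed

\paragraph{Proof of Lemma~\ref{lem:real}.}
We change the system of Lemma~\ref{lem:exist} on one instance for each valuation in $V$, using separate variables for different valuations.

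Let $(P,F)\in V$ have size $n$. Take $k$ variables with $2^k>n$. For an assignment $\rho$ to them, let $\chi_\rho$ be the conjunction of $k$ literals that describes it. Fix one assignment $\sigma$, and divide all the others into nonempty disjoint sets $W_1,\dots,W_n$. Put $W_i'=W_i$ for $i\in P$, and $W'_i=W_i\cup\{\sigma\}$ for $i\notin P$. The $n$ assertions
\[
\psi_i=\neg\bigvee_{\rho\in W'_i}\chi_\rho
\]
are inconsistent because $P\ne[n]$. Each of them mentions all $k$ variables.

For $S\subseteq[n]$, choose $I_S$ to be true at $\rho\in W_i$ iff $i\notin S$, and true at $\sigma$ iff $S\in F$. For $S=\emptyset$ and $S=[n]$ these are the constants $\top$ and $\bot$. For any other $S$ all $k$ variables are shared, so the vocabulary condition holds.

At $\rho\in W_i$, the only false assertion is $\psi_i$. The two implications required of an interpolant hold at $\rho$, and in fact they force the value we chose. At $\sigma$ they say that $S\subseteq P$ implies $S\in F$, and that $S^c\subseteq P$ implies $S\notin F$. This is the definition of a valuation. So we have an interpolation system.

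Every collective of this system is realizable. It is also obeyed by each member of $V$, since that member is induced at its assignment $\sigma$.

Conversely, let $\mC$ be realizable and obeyed by all members of $V$. On unchanged instances, and at the assignments $\rho\ne\sigma$ of changed ones, all interpolants have the same values as in the original system. There $\mC$ holds by Theorem~\ref{thm:main}. Finally, the $m$-splits of $\{\psi_1,\dots,\psi_n\}$ correspond to the maps $[n]\to[m]$. So $\mC$ holds at $\sigma$ because $(P,F)$ obeys it. \qed

\paragraph{Proof of Theorem~\ref{thm:hier}.}
\emph{Soundness.} For (R1), use $\phi_{p+1}\imp I_{p+1}$, and then take $\phi_{p+1}$ empty. For (R2), PI gives $I_p\wedge\phi_{p+1}\imp I_{\{p,p+1\}}$, and $p$-SA applies after merging the last two parts. (R3) follows from Corollary~\ref{cor:bgsa}. In (R4) the system is symmetric, so each collective is equivalent to its dual. Moreover, 2-SA$^+$ then reads $I_1\wedge\phi_3\imp I_{13}$, and 3-SA reads $I_1\wedge I_2\imp I_{12}$. The dual rules follow by considering the system $\neg\Itp(B\mid A)$.

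\emph{Completeness.} Basic collectives are realizable. By Lemma~\ref{lem:real} and soundness, the basic collectives obeyed by all members of a finite set $V$ of valuations form a closed set. It suffices to obtain every closed set $X$ in this way. We use the following valuations, where $p\ge2$.
\[
\begin{array}{c|c|c|c|l|l}
 & \text{size} & P & F & \text{obeys} & \text{violates}\\ \hline
u_p & p+1 & \emptyset & \{S:|S|\le1\} & p\text{-SA}^+,\ \text{PI} & (p+1)\text{-SA}\\
u'_p & p+1 & \{1\} & \{S:|S|\le1\} & p\text{-SA} & p\text{-SA}^+\\
v & 3 & \emptyset & \{\emptyset,\{1\},\{2\}\} & \text{SA},\ \text{PI} & \text{BGSA}\\
v' & 3 & \{1\} & \{\emptyset,\{1\},\{2\}\} & \text{SA} & \text{PI}\\
w & 2 & \emptyset & \{\emptyset\} & \text{BGSA} & 2\text{-SA}^*\\
w' & 2 & \emptyset & \{\emptyset,\{1\},\{2\}\} & \text{PI} & 2\text{-SA}
\end{array}
\]
The entries follow from these translations of the definitions.
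\begin{itemize}
\item $p$-SA says that $[n]$ is not a disjoint union of $p$ members of $F$. For $p$-SA$^+$, one subset of $P$ may be added to the union.
\item PI says that $F$ is closed under adding elements of $P$.
\item BGSA says that $F$ is closed under disjoint unions.
\item 2-SA$^*$ says that $F$ contains $S$ or $S^c$, for every $S$.
\end{itemize}
Note that $u_2$ and $u'_2$ obey both 2-SA and 2-SA$^*$.

\emph{Case 1: $X$ contains neither 2-SA nor 2-SA$^*$.} By (R1), (R3) and their duals, $X$ is $\{\text{PI}\}$ or $\emptyset$. Take $V=\{w,w'\}$ or $V=\{w,w',v'\}$, respectively.

\emph{Case 2: $X$ contains both.} If it contains 3-SA, it contains everything, and we take $V=\emptyset$. Otherwise its only possible further members are PI, 2-SA$^+$ and the dual of 2-SA$^+$. By (R2) and (R4), it contains all three or none. Take $V=\{u_2\}$ or $V=\{u'_2\}$, respectively.

\emph{Case 3: $X$ contains exactly one.} By duality, assume it is 2-SA. Then $X$ consists of a nonempty initial segment of the chain
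\[
2\text{-SA},\quad 2\text{-SA}^+,\quad 3\text{-SA},\quad 3\text{-SA}^+,\quad\dots
\]
and possibly PI and BGSA. If BGSA is present, then so are PI and the whole chain. If the segment ends at some $p$-SA, then PI is absent.

Start with $V=\{w\}$, which gives exactly the whole chain, PI and BGSA. Add $v$ if BGSA is not in $X$, and add $v'$ if PI is not in $X$. Add $u_p$ if the segment ends at $p$-SA$^+$, and add $u'_p$ if it ends at $p$-SA. Every member of $V$ obeys $X$, and every basic collective outside $X$ is violated by some member. \qed

\paragraph{Proof of Theorem~\ref{thm:lra}.}
Suppose a pattern $K$ has no fractional exact cover. Repeat the construction in Theorem~\ref{thm:main} with real variables. Part $i$ consists of $x_\ell\ge0$ for each $\ell$ with $i\in B(\ell)$, and of the two inequalities expressing $\sum_{\ell:\,i\in B(\ell)}x_\ell=1$. These parts are inconsistent. The argument with $\sigma$ and $\sigma'$ applies unchanged, reading true as $1$ and false as $0$.

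For the converse we use Farkas interpolants, re-rooted as in Corollary~\ref{cor:root}. Write the assertions of $\Phi$ as $e_k\le0$ or $e_k<0$, with $e_k$ affine. Motzkin's transposition theorem~\cite{Sch} gives coefficients $c_k\ge0$ such that $\sum_kc_ke_k$ is a constant $d$, where either $d>0$, or $d=0$ and some strict assertion has a positive coefficient. Let $o$ be any assertion in the first case, and such a strict assertion in the second.

Put $y_o=c_oe_o-d$, put $y_k=c_ke_k$ for $k\ne o$, and let $y(A)=\sum_{k\in A}y_k$. Then $y(\Phi)$ is identically zero. Define $\Itp(A\mid B)$ to be $y(A)<0$ if $o\in A$, and $y(A)\le0$ otherwise. This formula is implied by $A$. Since $y(A)=-y(B)$, it contains only shared variables after simplification, and it is the negation of $\Itp(B\mid A)$. So $\Itp$ is a symmetric interpolation system on these instances.

Every literal $\ell$ with a block now implies $y(\phi_{B(\ell)})\le0$, with strict inequality if $o\in\phi_{B(\ell)}$. Let $(x_\ell)$ be a fractional exact cover of $K$. Some $\ell$ with $x_\ell>0$ has $o\in\phi_{B(\ell)}$. A model of $K$ would therefore give
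\[
0=y(\Phi)=\sum_\ell x_\ell\,y(\phi_{B(\ell)})<0 ,
\]
which is impossible. \qed

\section{Proofs for Labeled Systems}

We first remove negations, using the known duality of LISs (cf.~\cite{DKPW,DSi}). Exchanging $A$ with $B$ and $a$ with $b$ negates every partial interpolant. At leaves this is immediate, and for pivots labeled $a$ or $b$ it is De Morgan's law. The third rule in~\eqref{eq:rules} selects the antecedent whose pivot literal is false, so it commutes with negation. The exchange also commutes with joins.

We may therefore treat the interpolant literals of $K$ as non-negated interpolants $I_1,\dots,I_m$. The $A$-side of $I_j$ is its block $S_j$, and its labels are those it sees. We write $\lambda_j$ for the label it sees in a vector $\lambda$, and $I_j(C)$ for its partial interpolant at a clause $C$.

\paragraph{Proof of Lemma~\ref{lem:suff}.}
Let $J$ index the interpolants in a clash-free exact cover, and restrict all vectors to $J$. Each input vector has the property that if one entry is $a$, all other entries are $b$. Joins preserve this property, because a join is $a$ only if both arguments are $a$.

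Call a literal of a clause \emph{free} if its vector has no entry $a$. A free literal that passes to a resolvent stays free. Let $\sigma$ satisfy every $\phi_i$ in the cover. We prove the following by induction on the refutation.
\begin{quote}
If $I_j(C)$ is true under $\sigma$ for all $j\in J$, then $C$ has a true free literal.
\end{quote}
The empty clause has no literal, so this proves the lemma.

\emph{Leaf.} Let $C\in\phi_i$. Suppose $i\in S_j$ for some $j\in J$, which is then unique. Since $I_j(C)$ is true, $C$ has a true literal labeled $b$ in coordinate $j$. If there is no such $j$, then $\phi_i$ is in the cover, and we take any true literal of $C$. In each remaining coordinate $k$, the clause is on the $B$-side. There the truth of $I_k(C)=\neg(C|_a)$ shows that our literal is not labeled $a$. So it is free.

\emph{Inner node.} Suppose the pivot has label $a$ in coordinate $j$. Then neither occurrence of the pivot is free. The rule is a disjunction in coordinate $j$ and a conjunction in all other coordinates. So in one antecedent all partial interpolants are true. That antecedent has a true free literal, which is not the pivot and therefore passes to $C$.

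Otherwise all labels of the pivot are $b$ or $ab$. Then all partial interpolants are true in the antecedent whose pivot literal is false. Its true free literal is again not the pivot, and it passes to $C$. \qed

\paragraph{Proof of Lemma~\ref{lem:nec}.}
Let $P=\{i:\phi_i\in K\}$. A \emph{test} consists of an $n$-split of a clausal instance, a tree-shaped refutation, a uniform labeling from the table, and an assignment that satisfies $\phi_i$ for all $i\in P$. A test \emph{passes} $J\subseteq[m]$ if its assignment makes $I_j$ true for all $j\in J$.

No test passes $[m]$. If one did, we could add a false unit clause on a fresh variable to each part $i$ with $\neg\phi_i\in K$. The interpolants would not change, and all of $K$ would be true. Choose an inclusion-minimal $J\subseteq[m]$ that no test passes.

\emph{Step 1: the blocks of $J$ cover $P^c$.}
For $i\notin P$, consider the test in which $\phi_i=\{x,\neg x\}$ and all other parts are empty. In it, $I_j$ is false exactly when $i\in S_j$. This test does not pass $J$, so $i\in S_j$ for some $j\in J$.

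\emph{Step 2: $J$ is clash-free.}
Suppose that $j,k\in J$ are distinct and that some $\lambda\in\Lambda_\tau$ has $\lambda_j=a$ and $\lambda_k\in\{a,ab\}$. Since $\lambda_j\ne b$, we can choose $i\in\tau\cap S_j$. By minimality, some test $T^+$ passes $J\setminus\{j\}$, and some test $T^-$ passes $J\setminus\{k\}$. Rename their variables apart, and take the union of their instances part by part, together with the union of their assignments. Let $p$ be a fresh variable with value false and vector $\lambda$.

We turn the refutation of $T^+$ into a derivation of $p$, and that of $T^-$ into a derivation of $\neg p$. Let $z$ be the literal to be derived. Choose a leaf $C$ of the refutation, say from part $i'$. Take a fresh variable $q$ with value false and some vector $\mu\in\Lambda_{\{i,i'\}}$. Add $C\vee q$ to part $i'$, and add $\neg q\vee z$ to part $i$. Replace the chosen leaf by the step
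\[
\frac{C\vee q\qquad\neg q\vee z}{C\vee z}.
\]
The literal $z$ is carried to the root, and the labels of all old pivots are unchanged.

Fix a coordinate $h$ and suppose that $I_h(C)$ was true. Since $q$ is false, $I_h(C\vee q)$ is true. If $\mu_h\in\{a,ab\}$, then $I_h(C\vee z)$ is true by~\eqref{eq:rules}. If $\mu_h=b$, it has the value of $I_h(\neg q\vee z)$, and there are two cases.
\begin{itemize}
\item If $i\in S_h$, this value is true, because $\neg q$ is true and labeled $b$.
\item If $i\notin S_h$, it is true unless $z$ is true and $\lambda_h=a$.
\end{itemize}
The rules~\eqref{eq:rules} are monotone in $I^+$ and $I^-$. Hence:
\begin{quote}
$(\ast)$ A true value at the root in coordinate $h$ stays true, unless $z=\neg p$, $\lambda_h=a$ and $i\notin S_h$.
\end{quote}

To give $p$ exactly the type $\tau$, add a clause $p\vee d$ to each part in $\tau\setminus\{i\}$, with a separate fresh true variable $d$ each time. These clauses are not used in the refutation. The old variables keep their types. Every clause added to a part in $P$ is true. So resolving $p$ with $\neg p$ produces a test, whose last pivot has vector $\lambda$. We check that it passes $J$.
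\begin{itemize}
\item In coordinate $j$, the partial interpolant of $\neg p$ is true by $(\ast)$, because $i\in S_j$. Since $\lambda_j=a$, the final interpolant is true.
\item In a coordinate $h\in J\setminus\{j\}$, the partial interpolant of $p$ is true by $(\ast)$. If $\lambda_h\in\{a,ab\}$, this suffices, since $p$ is false. If $\lambda_h=b$, then $h\ne k$. So the partial interpolant of $\neg p$ is also true by $(\ast)$, and the conjunction is true.
\end{itemize}
This contradicts the choice of $J$.

\emph{Step 3: the exact cover.}
If two members of $J$ had a common element $i$ in their blocks, both would see $a$ on type $\{i\}$ and would clash. So the blocks of $J$ are pairwise disjoint. Discard the members with empty blocks, and add the literal $\phi_i$ for each $i$ not yet covered. These literals belong to $K$ by Step~1. The result is a clash-free exact cover. \qed

\end{document}
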